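# About the Odds of Beating the Private Minimax Rate in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a centrally private estimator of a Lipschitz or Sobolev density can be more accurate than the minimax rate. Under pure differential privacy, the probability is exponentially small, like that of a blind guess. Under $\rho$-zero concentrated differential privacy, in the high privacy regime, any constant factor can be gained with a probability that does not vanish. We determine the best probability up to constants in the exponent. For periodic Sobolev densities we find the exponent exactly: it is $\epsilon_*^2/(4\rho)$, where $\epsilon_*$ is the sharp threshold on the *pure* privacy budget for the requested accuracy. This regime ends at the rate that Lalanne, Garivier and Gribonval obtained from Fano's lemma and found to be too small. We prove that the same rate, with an extra logarithm in the Sobolev case, is the separation above which every packing can be privately identified. Hence no reduction to identifying an element of a packing can give the minimax rate under concentrated privacy.

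## 1 Introduction

Statistics computed from personal data can reveal information about the people who supplied them. Differential privacy (DP) limits this leakage through randomization (Dwork et al., 2006). Zero concentrated differential privacy (zCDP) is a widely used variant (Dwork & Rothblum, 2016; Bun & Steinke, 2016).

For a density $\pi$ of smoothness $\beta$ on $[0,1]$, observed through $\mathbf X\sim\mathbb P_\pi^{\otimes n}$, minimax rates do not distinguish the two notions. Under $\rho$-zCDP, the optimal $L^2$ error has order $\max\{r_S,r_A\}$, where
$$r_S=n^{-\frac{\beta}{2\beta+1}},\qquad r_A=(n\sqrt\rho)^{-\frac{\beta}{\beta+1}}.$$
Under $\epsilon$-DP, one replaces $\sqrt\rho$ by $\epsilon$.

The proofs do distinguish them. Lalanne, Garivier and Gribonval (2023a) obtain $r_A$ by Assouad's method. Fano's lemma, which is sharp under $\epsilon$-DP, gives them only
$$r_F=(n^2\rho)^{-\frac{\beta}{2\beta+1}}.$$
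They suggest that either the lemma or their packing may be suboptimal.

Fano's lemma typically shows that an estimator fails with probability close to one, whereas Assouad's method bounds an expectation. This leads to our question: **with what probability can a private estimator beat the minimax rate?** The answer shows that $r_F$ is a threshold of the problem itself.

### 1.1 Related work

Centrally private density estimation was studied by Wasserman & Zhou (2010) for fixed budgets, and by Barber & Duchi (2014) and Lalanne et al. (2023a) for varying ones. Lalanne & Gadat (2024) treat higher dimensions and adaptation. Wavelet estimators attain the optimal rate under pure DP (see Cai et al., 2025, Section 3.2). These works concern the expected error.

Exponentially small success probabilities under pure DP are the usual outcome of packing arguments (Hardt & Talwar, 2010). Venkataramanan & Johnson (2018) prove such strong converses without privacy. Private forms of the Fano and Assouad lemmas appear in Acharya et al. (2021), Kamath et al. (2022) and Lalanne et al. (2023b). The closest result to our Lemma 3 is the tail bound of Steinke et al. (2023) on the number of independent bits that a private algorithm can guess. Our proof conditions on success, an idea from information theory (see Tyagi & Watanabe, 2020).

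Canonne et al. (2019) show that clipped statistics give optimal private tests between two hypotheses. Bun et al. (2019) select among $M$ hypotheses using pairwise margins, at a privacy cost proportional to $\ln M$. We borrow both ideas. Bun & Steinke (2016) show that point queries on $M$ points cost only $\sqrt{\ln M}$ under zCDP. Section 4 obtains a similar gain for arbitrary packings, where many scales of distance occur together.

### 1.2 Contributions

For a class $\Theta$ and a privacy condition $\mathcal C$, define the best success probability at accuracy $r$ by
$$S_{\mathcal C}=\sup_{\hat\pi\text{ s.t. }\mathcal C}\ \inf_{\pi\in\Theta}\ \mathbb P\big(\|\hat\pi(\mathbf X)-\pi\|\le r\big),$$
where $\|\cdot\|$ is the $L^2$ norm. We write $S_\epsilon$, $S_\rho$ or $S_{\epsilon,\delta}$ according to the condition. Two quantities govern it:
$$H=r^{-1/\beta},\qquad \bar\epsilon=\frac1{n\,r^{1+1/\beta}}.$$
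The first is the order of the metric entropy of $\Theta$. The second is the order of the budget that accuracy $r$ requires. Table 1 describes what happens with a smaller budget, when $r\gg r_S$.

| | $\epsilon$-DP | $\rho$-zCDP |
|---|---|---|
| **Lipschitz and Sobolev** (Theorem 1) | $\ln(1/S_\epsilon)\asymp H$ | $\ln(1/S_\rho)\asymp\min\{\bar\epsilon^2/\rho,\,H\}$ |
| **Sobolev** (Theorem 2) | sharp threshold $\epsilon_*=\kappa_\beta L^{1/\beta}\bar\epsilon$ | $\ln(1/S_\rho)\sim\epsilon_*^2/(4\rho)$ for $r_F\ll r\ll r_A$ |

*Table 1: Success probabilities beyond the minimax rate.*

Theorem 1 also covers $(\epsilon,\delta)$-DP. Theorem 3 determines, up to constants, the best zCDP lower bound that identifying an element of a packing can give.

Section 2 sets the notation. Section 3 studies success probabilities, Section 4 studies packings, and Section 5 concludes. Complete proofs are in the appendices.

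## 2 Central Privacy and Classes of Densities

Two datasets in $[0,1]^n$ are neighbours if they differ in one entry. Let $P,Q$ be the output laws of a mechanism on an arbitrary pair of neighbours. The mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$, and $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if
$$\mathrm D_{1+\lambda}(P\|Q):=\frac1\lambda\ln\mathbb E_P\Big[\Big(\frac{dP}{dQ}\Big)^{\lambda}\Big]\le\rho(1+\lambda)\quad\text{for all }\lambda>0.$$

The class $\Theta$ is one of the following.

- $\Theta^{\rm Lip}_L$ contains the $L$-Lipschitz densities on $[0,1]$. Here we set $\beta=1$.
- $\Theta^{\rm PSob}_{L,\beta}$, for an integer $\beta\ge1$, contains the densities whose periodic extension has $\beta$ weak derivatives, with $\|\pi^{(\beta)}\|\le L$.

Both classes are convex and compact in $L^2$, with diameter at most $L$. Their elements are bounded by $B=1+L$. An *$r$-packing* is a subset whose pairwise distances are at least $r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L,\beta$ and may change between lines.

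## 3 Success Probabilities for Lipschitz and Sobolev Densities

### 3.1 Occasional use of a large budget

We start from a pure DP estimator with the known optimal rate. A post-processed histogram suffices for every $\beta$.

**Lemma 1 (Utility of a pure estimator).** *If $Cr_S\le r\le1$ and $\epsilon\ge C\bar\epsilon$, then $S_\epsilon\ge3/4$.*

Running a mechanism only rarely is a folklore way to satisfy $(0,\delta)$-DP. It also works for zCDP, at a price that does not depend on the dimension of the output.

**Lemma 2 (Privacy of occasional use).** *Let $\Lambda=\epsilon^2/(4\rho)$. Running an $\epsilon$-DP mechanism with probability $p=e^{-\Lambda}/(1+2\Lambda)$, and abstaining otherwise, is $\rho$-zCDP.*

Both lemmas are proved in Appendix B. An estimator that abstains returns the uniform density.

### 3.2 Lower-bounds and optimality

To show that this strategy is optimal, we need a form of Assouad's lemma that controls small probabilities and loses no constant in the risk.

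Let $F,Z$ be finite sets and let $\mu$ be a probability with full support on $F$. Let $\ell:F\times Z\to\mathbb R_+$ be a loss and $d$ a metric on $F$. Let $b$ be the smallest Bayes risk among the Markov kernels $Q$ from $F$ to $Z$ such that
$$Q(g,z)\le e^{d(g,g')}Q(g',z)\quad\text{for all }g,g',z.\tag{1}$$

**Lemma 3 (Assouad's lemma in probability).** *For each $\gamma>0$, there are $c,C>0$, depending only on $\gamma$ and the objects above, with the following property. Let $N\ge1$ and $\eta\ge0$. Let a kernel $\mathcal K$ from $F^N$ to $Z^N$ satisfy*
$$\mathcal K(\omega,E)\le e^{d(\omega_i,\omega_i')}\mathcal K(\omega',E)+\eta\tag{2}$$
*for all $E$, all $i$, and all $\omega,\omega'$ that differ only in coordinate $i$. If $\omega\sim\mu^{\otimes N}$ and $\hat\omega\sim\mathcal K(\omega,\cdot)$, then*
$$\mathbb P\Big(\sum_i\ell(\omega_i,\hat\omega_i)\le(b-\gamma)N\Big)\le C(\eta+e^{-cN}).$$

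The proof is in Appendix C.

**Theorem 1 (Success probabilities).** *There are $c,C>0$ such that the following holds for both classes whenever $Cr_S\le r\le c$.*

1. *If $\epsilon\le c\bar\epsilon$, then $cH\le\ln(1/S_\epsilon)\le CH$.*
2. *If $\sqrt\rho\le c\bar\epsilon$, then*
$$c\min\{\bar\epsilon^2/\rho,H\}\le\ln(1/S_\rho)\le C\min\{\bar\epsilon^2/\rho,H\}.$$
3. *If $\epsilon,\delta\le c\bar\epsilon$, then $\max\{c\delta/\bar\epsilon,\,e^{-CH}\}\le S_{\epsilon,\delta}\le C\delta/\bar\epsilon+e^{-cH}$.*

*Proof idea.* The estimator either guesses an element of a net or occasionally runs the estimator of Lemma 1. For the converse, we apply Lemma 3 to a hypercube of bumps. The three privacy notions differ only in the slack $\eta$. The full proof is in Appendix D.

**On the three regimes of concentrated privacy.** We have $\bar\epsilon^2/\rho=(r_A/r)^{2+2/\beta}$, which equals $H$ exactly at $r=r_F$. Suppose that sampling noise is negligible. Above $r_A$, success is likely. Between $r_F$ and $r_A$, gaining a factor $K$ over the minimax rate has probability $\exp(-\Theta(K^{2+2/\beta}))$, whatever the value of $n$. Below $r_F$, the exponent has the same order as for a blind guess.

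### 3.3 The exact exponent for periodic Sobolev densities

The constant comes from a problem without sampling. On the circle $\mathbb R/T\mathbb Z$, put
$$\|g\|_T^2=\frac1T\int_0^Tg^2,\qquad d(g,g')=\frac12\int_0^T|g-g'|.$$
Let $V_T$ be the space of mean-zero functions with $\beta$ square-integrable weak derivatives, and let $G_T=\{g\in V_T:\|g^{(\beta)}\|_T\le1\}$. A kernel is *$a$-private* if $Q(g,\cdot)\le e^{a\,d(g,g')}Q(g',\cdot)$ for all inputs $g,g'$. Taking the infimum over $a$-private kernels from $V_T$ to $G_T$, define
$$R_T(a)=\inf_Q\sup_{g\in G_T}\mathbb E_{\hat g\sim Q(g,\cdot)}\|\hat g-g\|_T^2,\qquad R=\limsup_{T\to\infty}R_T(1),\qquad\kappa_\beta=R^{\frac{\beta+1}{2\beta}}.$$

**Theorem 2 (Sharp threshold and exact exponent).** *We have $0<\kappa_\beta<\infty$. Let $\Theta=\Theta^{\rm PSob}_{L,\beta}$ and $\epsilon_*=\kappa_\beta L^{1/\beta}\bar\epsilon$. Suppose that $r\to0$ and $r/r_S\to\infty$, and fix $\gamma\in(0,1)$.*

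1. *If $\epsilon\ge(1+\gamma)\epsilon_*$, then $\liminf S_\epsilon\ge1-(1+\gamma)^{-2\beta/(\beta+1)}>0$.*
2. *If $\epsilon\le(1-\gamma)\epsilon_*$, then eventually $S_{\epsilon,\delta}\le C_\gamma\delta/\epsilon_*+e^{-c_\gamma H}$ for all $\delta\ge0$.*
3. *If $r/r_F\to\infty$ and $r/r_A\to0$, then*
$$S_\rho=\exp\Big(-(1+o(1))\frac{\epsilon_*^2}{4\rho}\Big).$$

*Proof idea.* Applying a nearly optimal kernel to a smoothed empirical measure gives part 1. Lemma 2 then gives the lower bound on $S_\rho$. Conversely, we modify a least favourable prior on a long circle so that independent copies can be joined smoothly. On each copy, a zCDP mechanism acts like a pure mechanism of budget about $2\sqrt{\rho\Lambda}$, up to a slack $e^{-\Lambda}$. Lemma 3 concludes. The full proof is in Appendix E.

Thus the lower tail of the error under concentrated privacy is governed, constant included, by the best *pure* DP estimator.

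## 4 Private Tests and Packings of Densities

For a packing $\Pi$, let $\operatorname{err}(\Pi)$ be the smallest worst-case probability that a $\rho$-zCDP test misidentifies the element of $\Pi$ that generated the sample. The usual reduction bounds the minimax squared risk from below by $\frac{r^2}4\operatorname{err}(\Pi)$ for each $r$-packing $\Pi$. We now compute the best result that this reduction can give.

### 4.1 An exponential mechanism with squared scores

We use a variant of the mechanism of McSherry & Talwar (2007).

**Lemma 4 (Privacy with squared scores).** *Let $u_1,\dots,u_M$ be nonnegative scores, each changing by at most $\eta\le1$ between neighbours. Suppose that $\sum_{j=1}^Me^{-u_j(\mathbf X)^2/2}\le2$ for every $\mathbf X$, and put $u_0=2$. Drawing $j\in\{0,\dots,M\}$ with probability proportional to $e^{-u_j(\mathbf X)^2}$ is $C_0\eta^2$-zCDP, for an absolute constant $C_0$.*

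### 4.2 The best lower-bound from a packing

Define
$$r_P=\begin{cases}\max\{r_S,\ r_F\}&\text{for }\Theta_L^{\rm Lip},\\ \max\big\{r_S,\ r_F\,[\ln(e+n^2\rho)]^{\frac\beta{2\beta+1}}\big\}&\text{for }\Theta^{\rm PSob}_{L,\beta}.\end{cases}$$

**Theorem 3 (Identification of packings).** *Every $r$-packing $\Pi\subset\Theta$ satisfies $\operatorname{err}(\Pi)\le2e^{-cr/r_P}$. If $n$ and $n^2\rho$ exceed $C$, some $cr_P$-packing has $\operatorname{err}(\Pi)\ge1/2$. In that case,*
$$\sup_{r>0}\ \sup_{r\text{-packings }\Pi}\ r^2\operatorname{err}(\Pi)\asymp r_P^2.$$

*Proof idea.* Clipped differences of densities give pairwise tests with margins $s_{ij}$. Lemma 4 combines them, provided each hypothesis has at most $e^{cs^2}$ competitors with margin below $s$. Smoothness and the entropy of $\ell_1$ balls give this count. Appendix F proves Lemma 4 and Theorem 3.

**On the gap between Fano and Assouad.** For Lipschitz densities, no other packing and no sharper testing inequality can improve on the private term $(n\sqrt\rho)^{-4/3}$ found by Lalanne et al. (2023a). The true term is $(n\sqrt\rho)^{-1}$. For Sobolev densities, only a logarithm can be gained. The loss therefore occurs in the reduction to exact identification. Arguments based on approximate recovery, such as Assouad's, avoid it.

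## 5 Conclusion

Pure and concentrated privacy have the same minimax rates on these classes, but they behave differently below those rates. Between $r_F$ and $r_A$, a zCDP estimator can succeed far more often than a blind guess. In the same range, up to a logarithm in the Sobolev case, every packing can be identified.

We do not have a closed form for $\kappa_\beta$. For Lipschitz densities, we have determined the success exponent only up to constants.

## A Results used from the literature

**Fact 1 (Conversions and group privacy).** An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. Let $P,Q$ be the output laws of a mechanism on datasets at Hamming distance at most $k$. Under $\rho$-zCDP, $\mathrm{KL}(P\|Q)\le k^2\rho$, and
$$P(E)\le e^{k^2\rho+2k\sqrt{\rho\Lambda}}Q(E)+e^{-\Lambda}\quad\text{for all }\Lambda>0$$
(Bun & Steinke, 2016, Propositions 1.3, 1.4 and 1.9). Under $(\epsilon,\delta)$-DP, iterating the definition gives $P(E)\le e^{k\epsilon}Q(E)+k\delta e^{k\epsilon}$.

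**Fact 2 (Entropy; Kolmogorov & Tikhomirov, 1959).** An $r$-packing of $\Theta$ has at most $\exp(Cr^{-1/\beta})$ elements.

**Fact 3 (Fano and Varshamov–Gilbert; see Tsybakov, 2009).** If $M$ laws satisfy $\mathrm{KL}(P_j\|Q)\le I$ for some $Q$, every test between them has worst-case error at least $1-(1+I)/\ln M$. For $N\ge8$, the cube $\{0,1\}^N$ contains at least $2^{N/8}$ points with pairwise Hamming distances at least $N/8$.

**Fact 4 (Maurey; see Vershynin, 2018).** For each integer $k\ge1$, every point of the $\ell_1$ ball of radius $t$ in $\mathbb R^m$ is within Euclidean distance $t/\sqrt k$ of an average of $k$ elements of $\{0,\pm te_1,\dots,\pm te_m\}$. There are at most $\binom{2m+k}k$ such averages.

## B Proofs of Lemmas 1 and 2

Let $P_m$ denote averaging over $m$ equal bins of $[0,1]$.

**Lemma 5.** *If $g$ is a difference of two elements of $\Theta$, $\|g\|\ge r$ and $m\ge(2L/r)^{1/\beta}$, then $\|P_mg\|\ge\|g\|/2$. The same holds for $G_1$ with $L=1$.*

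*Proof.* We have $\|g'\|\le\|g\|^{1-1/\beta}(2L)^{1/\beta}\le m\|g\|$. The first inequality is immediate for $\beta=1$, and otherwise follows from Parseval's identity and Hölder's inequality. Poincaré's inequality on each bin gives $\|g-P_mg\|\le\|g'\|/(2m)\le\|g\|/2$. ∎

**Proof of Lemma 1.** Take $m=\lceil(2L/r)^{1/\beta}\rceil$. Let $\tilde\pi$ be the histogram with independent Laplace noise of scale $2/\epsilon$ added to its counts. It is $\epsilon$-DP, and
$$\mathbb E\|\tilde\pi-P_m\pi\|^2\le\frac mn+\frac{8m^2}{n^2\epsilon^2}.$$
Let $\hat\pi\in\Theta$ minimize $\|P_m\hat\pi-\tilde\pi\|$. Then $\|P_m(\hat\pi-\pi)\|\le2\|\tilde\pi-P_m\pi\|$, so Lemma 5 gives
$$\|\hat\pi-\pi\|\le\max\{r,\ 4\|\tilde\pi-P_m\pi\|\}.\tag{3}$$
For $C$ large, the expectation above is at most $r^2/64$. Markov's inequality concludes. ∎

**Proof of Lemma 2.** Let $P,Q$ be the laws of the $\epsilon$-DP mechanism on two neighbours. Fix $\lambda>0$ and put
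$$x=\rho\lambda(1+\lambda),\qquad u=\lambda\mathrm D_{1+\lambda}(P\|Q).$$
Treating abstention as a separate symbol, we must prove $1+p(e^u-1)\le e^x$.

Fact 1 gives $u\le2\Lambda x$. Pure privacy also gives $u\le\lambda\epsilon\le2\sqrt{\Lambda x}\le\Lambda+x$. Therefore
$$e^u-1\le\min\{2\Lambda x,1\}\,e^{\Lambda+x}\le(1+2\Lambda)\frac{x}{1+x}e^{\Lambda+x}\le(1+2\Lambda)e^\Lambda(e^x-1).$$
The middle inequality follows by separating the cases $2\Lambda x\le1$ and $2\Lambda x\ge1$. The last uses $x/(1+x)\le1-e^{-x}$. ∎

## C Proof of Lemma 3

Write $\ell_i=\ell(\omega_i,\hat\omega_i)$, $U=\sum_i\ell_i$ and $p=\mathbb P(U\le(b-\gamma)N)$. Suppose that the lemma fails for $(c,C)=(1/k,k)$, for every $k$. This gives a sequence of instances with
$$N\to\infty,\qquad\eta/p\to0,\qquad\ln(1/p)/N\to0.$$

Let $\bar\ell>0$ bound the loss. Put $J=\lfloor\gamma N/(2\bar\ell)\rfloor$ and $t_j=(b-\gamma)N+j\bar\ell$. The ratios $\mathbb P(U\le t_{j+1})/\mathbb P(U\le t_j)$, for $0\le j<J$, have product at most $1/p$. One of them is therefore at most $p^{-1/J}$, which tends to one. For this $j$, set
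$$E=\{U\le t_{j+1}\},\qquad E_i=\{U-\ell_i\le t_j\}.$$
Then $\{U\le t_j\}\subset E_i\subset E$ and $\mathbb P(E)\ge p$. Define
$$\nu(g,z)=\frac1N\sum_i\mathbb P(\omega_i=g,\hat\omega_i=z\mid E),\qquad\nu'(g,z)=\frac1N\sum_i\frac{\mathbb P(\omega_i=g,\hat\omega_i=z,E_i)}{\mathbb P(E)}.$$
The inclusions imply $\nu-\nu'\to0$. We record three properties.

*Risk.* We have $\sum_{g,z}\nu(g,z)\ell(g,z)=\mathbb E[U\mid E]/N\le b-\gamma/2$.

*Marginal.* The law of $\omega$ given $E$ has density at most $1/p$ with respect to $\mu^{\otimes N}$. Relative entropy with respect to a product is superadditive and convex. Hence the first marginal $\nu_1$ of $\nu$ satisfies $\mathrm{KL}(\nu_1\|\mu)\le\ln(1/p)/N\to0$.

*Privacy.* Once the other coordinates of $\omega$ are fixed, $\{\hat\omega_i=z\}\cap E_i$ is a set of outputs that does not depend on $\omega_i$. Apply (2) to this set, then average over the other coordinates and over $i$:
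$$\frac{\nu'(g,z)}{\mu(g)}\le e^{d(g,g')}\frac{\nu'(g',z)}{\mu(g')}+\frac\eta p.$$

Along a subsequence, $\nu(g,z)/\mu(g)$ thus converges to a Markov kernel that satisfies (1) and has Bayes risk at most $b-\gamma/2$. This contradicts the definition of $b$. ∎

## D Proof of Theorem 1

**From datasets to densities.** Suppose that $\mathrm{TV}(\pi,\pi')\le t$. Let $\xi\in(0,1]$ and $k=(1+\xi)nt$. Couple the two samples by independent maximal couplings. By Chernoff's inequality, their Hamming distance exceeds $k$ with probability at most $e^{-\xi^2nt/3}$. Fact 1 gives
$$\mathbb P_\pi(\hat\pi\in E)\le e^a\,\mathbb P_{\pi'}(\hat\pi\in E)+\eta_0+e^{-\xi^2nt/3},\tag{4}$$
where
$$(a,\eta_0)=\begin{cases}(k\epsilon,\ k\delta e^{k\epsilon})&\text{under }(\epsilon,\delta)\text{-DP},\\(k^2\rho+2k\sqrt{\rho\Lambda},\ e^{-\Lambda})&\text{under }\rho\text{-zCDP, for any }\Lambda>0.\end{cases}$$
We will always have $nt\asymp1/\bar\epsilon$. The last term of (4) is then at most $e^{-cH}$, with $c$ also depending on $\xi$, because for $r_S\le r\le1$,
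$$1/\bar\epsilon=nr^{1+1/\beta}\ge1/r\ge H.\tag{5}$$

**Estimators.** A maximal $r$-packing is an $r$-net. By Fact 2, guessing one of its elements uniformly succeeds with probability at least $e^{-CH}$.

Now take the estimator of Lemma 1, with budget $\epsilon_1=C\bar\epsilon$. Lemma 2 gives $\ln(1/S_\rho)\le C'\bar\epsilon^2/\rho$ when $\sqrt\rho\le\bar\epsilon$. The laws of this estimator on neighbours are within total variation $1-e^{-\epsilon_1}\le\epsilon_1$. Running it with probability $\delta/\epsilon_1$ is therefore $(0,\delta)$-DP. This proves all the lower bounds on the success probabilities.

**Hypercube construction.** Fix a nonzero smooth $\psi$ with compact support in $(0,1)$, such that $\int\psi=0$, $\|\psi\|_\infty\le1/2$ and $\|\psi^{(\beta)}\|_\infty\le L$. For $\omega\in\{0,1\}^N$, let
$$\pi_\omega(x)=1+N^{-\beta}\sum_{i=1}^N\omega_i\psi(Nx-i+1).\tag{6}$$
These densities belong to $\Theta$, and $\|\pi_\omega-\pi_{\omega'}\|^2=\|\psi\|^2N^{-2\beta-1}d_{\rm ham}(\omega,\omega')$. Changing one coordinate moves the density by at most $t=N^{-\beta-1}$ in total variation.

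**Converse.** Take $N=\lfloor(\|\psi\|/(4r))^{1/\beta}\rfloor\asymp H$, and let $\pi_{\hat\omega}$ be an element of the hypercube closest to $\hat\pi$. If $\|\hat\pi-\pi_\omega\|\le r$, then $\|\pi_{\hat\omega}-\pi_\omega\|\le2r$, so $d_{\rm ham}(\hat\omega,\omega)\le N/4$.

We use Lemma 3 with $F=Z=\{0,1\}$, the uniform prior, the 0–1 loss and $d(0,1)=1$. Here $b=1/(1+e)>1/4$. Apply (4) with $\xi=1$, so that $k\asymp1/\bar\epsilon$.

If $\epsilon\le c\bar\epsilon$, then $k\epsilon\le1$, and (2) holds with $\eta\le C\delta/\bar\epsilon+e^{-cH}$.

If $\sqrt\rho\le c\bar\epsilon$, then $k^2\rho\le1/2$. The choice $\Lambda=1/(16k^2\rho)\asymp\bar\epsilon^2/\rho$ gives $a\le1$, and (2) holds with $\eta\le e^{-\Lambda}+e^{-cH}$.

In both cases, the success probability is at most $C(\eta+e^{-cN})$. The prefactor can be absorbed into the exponentials once the constant $c$ in the hypotheses is small enough. ∎

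## E Proof of Theorem 2

Put $\theta=2\beta/(\beta+1)$. The map $g\mapsto\lambda^\beta g(\cdot/\lambda)$ sends $(V_T,G_T)$ onto $(V_{\lambda T},G_{\lambda T})$. It multiplies squared norms by $\lambda^{2\beta}$ and $d$ by $\lambda^{\beta+1}$. Hence
$$R_T(a)=a^{-\theta}R_{Ta^{1/(\beta+1)}}(1).\tag{7}$$

**Finiteness of $R$.** On $V_1$, add Laplace noise of scale $2/a$ to the $m$ bin integrals, and fit an element of $G_1$ as in Lemma 1. This kernel is $a$-private. For $r_0=a^{-\theta/2}$ and $m=\lceil(2/r_0)^{1/\beta}\rceil$, the argument for (3) bounds its risk by $r_0^2+128m^2/a^2\le Ca^{-\theta}$ when $a\ge1$. By (7), $R<\infty$.

### E.1 The estimator

Let $\epsilon=A\bar\epsilon$ with $A>0$ fixed, and fix $L'>L$. Since $r/r_S\to\infty$, we can choose $\sigma$ with $n^{-1/(2\beta+1)}\ll\sigma\ll r^{1/\beta}$. Let $K$ be the periodized Gaussian density of standard deviation $\sigma$. Define
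$$f_{\mathbf X}=\frac1n\sum_iK(\cdot-X_i),\qquad g_{\mathbf X}=\frac{f_{\mathbf X}-1}{L'}\in V_1.$$
For $j\in\{0,\beta\}$,
$$\mathbb E\|(f_{\mathbf X}-K*\pi)^{(j)}\|^2\le\frac{\|K^{(j)}\|^2}n\le\frac C{n\sigma^{2j+1}}.$$
Also $\|(K*\pi)^{(\beta)}\|\le L$. Uniformly on $\Theta$, it follows that $\mathbb P(g_{\mathbf X}\in G_1)\to1$ and $\|f_{\mathbf X}-K*\pi\|=o_{\mathbb P}(r)$.

Put $a=nL'\epsilon$, which tends to infinity. By (7), there is an $a$-private kernel with risk at most $(R+o(1))a^{-\theta}$ on $G_1$. Apply it to $g_{\mathbf X}$ to obtain $\hat g$. This is $\epsilon$-DP, since $d(g_{\mathbf X},g_{\mathbf X'})\le1/(nL')$ for neighbours.

Define $\hat\pi\in\Theta$ by letting $K*\hat\pi$ be the projection of $1+L'\hat g$ onto the compact convex set $K*\Theta$. Then
$$\|K*(\hat\pi-\pi)\|\le L'\|\hat g-g_{\mathbf X}\|+o_{\mathbb P}(r).$$
Choose $J$ with $r^{-1/\beta}\ll J\ll1/\sigma$. The Fourier coefficients of $K$ tend to one uniformly up to frequency $J$. Higher frequencies contribute at most $4L^2J^{-2\beta}=o(r^2)$ to $\|\hat\pi-\pi\|^2$. Thus
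$$\|\hat\pi-\pi\|\le(1+o(1))L'\|\hat g-g_{\mathbf X}\|+o_{\mathbb P}(r).$$
Since $a^{-\theta}=(AL')^{-\theta}r^2$, Markov's inequality followed by $L'\downarrow L$ gives
$$\liminf S_\epsilon\ge1-RL^{2-\theta}A^{-\theta}=1-(\kappa_\beta L^{1/\beta}/A)^\theta.$$
If $R$ were zero, this would contradict Theorem 1 for small $A$. Hence $R>0$, and part 1 follows.

In the setting of part 3, $\epsilon_*^2/\rho\to\infty$. Apply Lemma 2 with $\epsilon=(1+\gamma)\epsilon_*$ and let $\gamma\downarrow0$. This gives $\ln(1/S_\rho)\le(1+o(1))\epsilon_*^2/(4\rho)$.

### E.2 A prior whose copies can be joined

**Lemma 6.** *Fix $\xi\in(0,1)$ and put $R_\xi=R(1+\xi)^{-\theta}$. There exist $T$, a finite set $F\subset V_T$, a finite $(1/T)$-net $Z\subset G_T$, a prior $\mu$ with full support on $F$, and functions $\Phi_g\in V_T$ for $g\in F$, such that:*

*(a) all the $\Phi_g$ coincide near $0$, and $d(\Phi_g,\Phi_{g'})\le d(g,g')$;*

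*(b) $\mathbb E_\mu\|\Phi_g^{(\beta)}\|_T^2\le1+\xi$ and $\mathbb E_\mu\zeta(g)^2\le\xi^2/2$, where*
$$\zeta(g)=\|\Phi_g-g\|_T+\inf_{g'\in G_T}\|g-g'\|_T+1/T;$$

*(c) every 1-private kernel from $F$ to $Z$ has Bayes risk at least $R_\xi-\xi$ for the loss $\|z-g\|_T^2$.*

*Proof.* By (7), we can let $T\to\infty$ along a sequence such that $R_T(1+\xi)\to R_\xi$. The symbols $O$ and $o$ refer to this limit, with $\xi$ fixed. For each $T$, choose a finite $(1/T)$-net $Z$ of the compact set $G_T$.

*Step 1: a finite prior.* Take a sequence that is $d$-dense in $V_T$ and contains a $\|\cdot\|_T$-dense subset of $G_T$. For an initial segment $F$ meeting $G_T$, consider the minimax risk on $F\cap G_T$ among $(1+\xi)$-private kernels from $F$ to $Z$.

These values increase with $F$, and their limit is at least $R_T(1+\xi)$. Indeed, a diagonal subsequence of optimal kernels converges at every point of the sequence. Privacy makes the limit Lipschitz for $d$, so it extends to a $(1+\xi)$-private kernel on $V_T$. Its risk bound extends to $G_T$ by continuity.

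Choose $F$ with value at least $R_\xi-o(1)$. The minimax theorem gives a prior on $F\cap G_T$ with this Bayes risk. Put
$$\operatorname{out}(g)=\Big(\|g^{(\beta)}\|_T^2+\max_{z\in Z}\|g-z\|_T^2\Big)\mathbf 1_{g\notin G_T}.$$
Mix the prior with a sufficiently small multiple of the uniform law on $F$. The result $\mu_0$ has full support and Bayes risk at least $R_\xi-o(1)$, and it satisfies $\mathbb E_{\mu_0}\operatorname{out}(g)\le1/T$.

*Step 2: localization.* By (7) and rounding to $Z$, there are a $\xi$-private kernel and a 1-private kernel into $Z$, both with risk $O(1)$ on $G_T$. Draw $g\sim\mu_0$, and draw $W$ from the first kernel.

For each possible value $w$, the posterior $\mu_w$ has full support, by privacy. Let $b(w)$ be its Bayes risk among 1-private kernels from $F$ to $Z$. Drawing $W$ and then using the optimal kernel for $\mu_W$ is $(1+\xi)$-private. Therefore
$$\mathbb E\,b(W)\ge R_\xi-o(1).$$
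Define
$$v_0(w)=\mathbb E_{\mu_w}\operatorname{out}(g),\qquad v_1(w)=\sum_{j=0}^\beta\mathbb E_{\mu_w}\|(g-w)^{(j)}\|_T^2.$$
The second kernel shows that $b(w)\le O(1)+v_0(w)$. We have $\mathbb Ev_0(W)\le1/T$. We also have $\mathbb Ev_1(W)=O(1)$: the terms $j=0$ and $j=\beta$ are bounded by construction, and Parseval's identity bounds each other term by their sum.

By Markov's inequality, the conditions $v_0(W)\le T^{-1/2}$ and $v_1(W)\le T^{1/2}$ fail with probability $o(1)$. Their failure thus contributes $o(1)$ to $\mathbb E\,b(W)$. Some $w$ therefore satisfies both conditions and has $b(w)\ge R_\xi-o(1)$. Set $\mu=\mu_w$. This gives (c) for large $T$.

*Step 3: cutting the circle.* By averaging, some arc $I$ of length 2 satisfies
$$\sum_{j=0}^\beta\mathbb E_\mu\int_I\big((g-w)^{(j)}\big)^2\le2\sqrt T.$$
Rotate all the objects so that $I=[-1,1]$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one near $0$. Fix also a smooth probability density $\phi$ supported in $(\frac12,1)$. Set
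$$\Phi_g=g-\chi\,(g-w)+\phi\int\chi\,(g-w).$$
This function has mean zero and equals $w$ near $0$. Moreover,
$$\Phi_g-\Phi_{g'}=(1-\chi)(g-g')+\phi\int\chi\,(g-g'),$$
which gives (a). By Leibniz's rule and the choice of $I$,
$$\mathbb E_\mu\|\Phi_g-g\|_T^2+\mathbb E_\mu\|(\Phi_g-g)^{(\beta)}\|_T^2=O(T^{-1/2}).$$
Together with $v_0(w)\le T^{-1/2}$, this gives (b) for large $T$. ∎

### E.3 The converse

Fix $\xi$ small enough that $R_\xi>2\xi$ and $q=\sqrt{R_\xi-2\xi}-\xi>0$. Take the objects of Lemma 6. Constants may now depend on $\xi$.

**Construction.** Put $L_1=L/(1+\xi)$. Let $N$ be the largest integer with $r(NT)^\beta\le L_1q$, and let $h=1/(NT)$. Then $N\asymp H$. For $\omega\in F^N$, let $\Phi_\omega$ be the concatenation of $\Phi_{\omega_1},\dots,\Phi_{\omega_N}$ on $[0,NT]$, and set
$$\pi_\omega(x)=1+L_1h^\beta\Phi_\omega(x/h).$$
For large $N$, every $\pi_\omega$ is a density. By (a), its periodic extension has $\beta$ weak derivatives, and
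$$\|\pi_\omega^{(\beta)}\|^2=\frac{L_1^2}N\sum_i\|\Phi_{\omega_i}^{(\beta)}\|_T^2.$$
Draw $\omega\sim\mu^{\otimes N}$. By (b) and the law of large numbers, the event
$$\mathcal G=\Big\{\pi_\omega\in\Theta\ \text{ and }\ \frac1N\sum_i\zeta(\omega_i)^2\le\xi^2\Big\}$$
eventually has probability at least $1/2$.

**Reduction.** Given an estimator $\hat\pi$, let $y_i$ be the $i$th block of length $T$ of $(\hat\pi(h\,\cdot)-1)/(L_1h^\beta)$. Project $y_i$ onto $G_T$, and round the result to $\hat\omega_i\in Z$. Projection is nonexpansive, so
$$\|\hat\omega_i-\omega_i\|_T\le\|y_i-\Phi_{\omega_i}\|_T+\zeta(\omega_i).$$
On $\mathcal G\cap\{\|\hat\pi-\pi_\omega\|\le r\}$, Minkowski's inequality gives
$$\frac1N\sum_i\|\hat\omega_i-\omega_i\|_T^2\le(q+\xi)^2=R_\xi-2\xi.$$
By (c) and Lemma 3, if the kernel $\omega\mapsto\hat\omega$ satisfies (2), the worst-case success probability of $\hat\pi$ is at most
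$$2C(\eta+e^{-cH}).\tag{8}$$

**Privacy.** Put $\epsilon_\xi=1/(nL_1h^{\beta+1})$. By the choice of $N$,
$$\epsilon_\xi\sim q^{1+1/\beta}L_1^{1/\beta}\bar\epsilon.$$
Hence $\epsilon_\xi/\epsilon_*$ has a limit, and this limit tends to one as $\xi\downarrow0$.

By (a), replacing a coordinate $g$ by $g'$ moves $\pi_\omega$ by at most $t=d(g,g')/(n\epsilon_\xi)$ in total variation. Apply (4), with $k=(1+\xi)d(g,g')/\epsilon_\xi$. The distance $d$ takes finitely many positive values on $F$, so (5) bounds the last term of (4) by $e^{-cH}$.

For part 2, choose $\xi$ so that eventually $(1-\gamma)\epsilon_*\le\epsilon_\xi/(1+\xi)$. Then $k\epsilon\le d(g,g')$, and (2) holds with $\eta\le C\delta/\epsilon_*+e^{-cH}$. The bound (8) concludes.

For part 3, take $\Lambda=\epsilon_\xi^2/(4\rho(1+2\xi)^2)$. The hypotheses give $\Lambda\to\infty$, $\Lambda=o(H)$ and $k^2\rho\to0$. Eventually,
$$k^2\rho+2k\sqrt{\rho\Lambda}=o(1)+\frac{1+\xi}{1+2\xi}\,d(g,g')\le d(g,g').$$
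Thus (2) holds with $\eta\le e^{-\Lambda}+e^{-cH}$, and (8) gives $\ln(1/S_\rho)\ge(1-o(1))\Lambda$. Letting $\xi\downarrow0$ completes the proof. ∎

## F Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $P,Q$ be the output laws on neighbours $\mathbf X,\mathbf X'$, and put $\Delta_j=u_j(\mathbf X')^2-u_j(\mathbf X)^2$. Then $|\Delta_j|\le\eta(2u_j(\mathbf X)+1)$. The normalizing constant of $P$ is at least $e^{-4}$, so
$$\mathbb E_{j\sim P}\,e^{u_j(\mathbf X)^2/2}\le e^4(2+e^{-2}).$$
By the standard characterizations of sub-Gaussian variables (Vershynin, 2018, Sections 2.5–2.6), there is an absolute $C_0$ such that $\mathbb E_Pe^{s(\Delta-\mathbb E_P\Delta)}\le e^{C_0\eta^2s^2}$ for all real $s$. Since $Q(j)$ is proportional to $P(j)e^{-\Delta_j}$,
$$e^{\lambda\mathrm D_{1+\lambda}(P\|Q)}=\mathbb E_P[e^{\lambda\Delta}]\,\big(\mathbb E_P[e^{-\Delta}]\big)^\lambda\le e^{C_0\eta^2(\lambda^2+\lambda)},$$
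because the two contributions of $\mathbb E_P\Delta$ cancel. ∎

We turn to Theorem 3. We may assume $\rho\le1$. Indeed, for $\rho\ge1$ we have $r_P\asymp r_S$, so the test for $\rho=1$ and the non-private lower bound below suffice.

Let $\pi_1,\dots,\pi_M$ be an $r$-packing with $M\ge2$, so that $r\le L$. We first show that its error is at most $1/4$ when $r\ge Ar_P$, for a large constant $A\ge\max\{1,L\}$.

**Pairwise tests.** For $i\ne j$, write $\pi_i-\pi_j=f_{ij}+g_{ij}$, where $g_{ij}$ is this difference clipped to $[-\tau,\tau]$. By continuity, we can choose $\tau=\tau_{ij}=\tau_{ji}\in(0,B]$ such that
$$n\sqrt\rho\,\|f_{ij}\|_{L^1}=\sqrt n\,\|g_{ij}\|=:s_{ij}.$$
Put $\varphi_{ij}=g_{ij}/(s_{ij}+\tau/\sqrt\rho)$. Since $\int g_{ij}(\pi_i-\pi_j)=\|g_{ij}\|^2+\tau\|f_{ij}\|_{L^1}$, we have
$$n\int\varphi_{ij}(\pi_i-\pi_j)=s_{ij},\qquad n\|\varphi_{ij}\|^2\le1,\qquad\|\varphi_{ij}\|_\infty\le\min\{\sqrt\rho,\ B/s_{ij}\}.$$
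Define
$$Y_{ij}=n\int\varphi_{ij}\pi_i-\sum_{l=1}^n\varphi_{ij}(X_l).$$
On every dataset, $Y_{ij}+Y_{ji}=s_{ij}$. Under $\pi_i$, the variable $Y_{ij}$ has variance at most $B$ and is a sum of independent centered terms bounded by $2B/s_{ij}$. Bernstein's inequality gives
$$\mathbb P_{\pi_i}(Y_{ij}>s_{ij}/4)\le e^{-s_{ij}^2/(40B)}.\tag{9}$$

**Combining the tests.** Choose $c_1\in(0,1/2]$ with $4C_0c_1^2\le1$, and set
$$u_i=c_1\max_{j\ne i}(Y_{ij}-s_{ij}/4)_+.$$
These scores have sensitivity at most $2c_1\sqrt\rho$, and $u_i+u_j\ge c_1s_{ij}/2$. Put $c_2=\min\{c_1^2/32,1/(40B)\}$, and suppose for now that
$$\sum_{j\ne i}e^{-c_2s_{ij}^2}\le\frac1{10}\quad\text{for every }i.\tag{10}$$
On any dataset, if $i$ minimizes the score, then $u_j\ge c_1s_{ij}/4$ for all $j\ne i$. Lemma 4 therefore applies and gives a $\rho$-zCDP test.

Under $\pi_i$, (9) and (10) show that $u_i=0$ with probability at least $0.9$. On that event, the test returns $i$ with probability at least $1/(1.1+e^{-4})$. Its error is thus at most $1/4$.

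**Counting competitors.** Fix $i$ and let $J_s=\{i\}\cup\{j\ne i:s_{ij}\le s\}$. We claim that
$$\ln|J_s|\le Cs^2/A\quad\text{for all }s>0,\tag{11}$$
with $C$ independent of $A$. The $k$th largest term in (10) is then at most $(k+1)^{-c_2A/C}$, which proves (10) for large $A$.

If $s\ge\sqrt n\,r/8$, Fact 2 gives $\ln|J_s|\le Cs^2/(nr^{2+1/\beta})\le Cs^2/A$.

Suppose that $s<\sqrt n\,r/8$ and $|J_s|\ge2$. Put $t=s/(n\sqrt\rho)$ and $f_{ii}=g_{ii}=0$. For $j\in J_s$, we have $\|f_{ij}\|_{L^1}\le t$ and $\|g_{ij}\|\le r/8$. Let $m$ be any integer such that
$$\|P_m(\pi_j-\pi_{j'})\|\ge r/2\quad\text{for all distinct }j,j'\in J_s.\tag{12}$$
The functions $P_mf_{ij}$ are then $r/4$-separated. Their vectors of bin integrals lie in the $\ell_1$ ball of radius $t$ and have Euclidean separation at least $r/(4\sqrt m)$. In particular, $64mt^2/r^2\ge1$.

Apply Fact 4 with $k=\lfloor64mt^2/r^2\rfloor+1\le128mt^2/r^2$. Distinct vectors have distinct approximating averages, so
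$$\ln|J_s|\le\ln\binom{2m+k}k\le\min\big\{k\ln(2m+1),\ 2\sqrt{2mk}\big\}.\tag{13}$$
The last bound uses $\ln\binom{x+y}{y}\le x\ln(1+y/x)+y\ln(1+x/y)$ and $\ln(1+z)\le\sqrt z$.

*Sobolev densities.* By Lemma 5, $m=\lceil(2L/r)^{1/\beta}\rceil$ satisfies (12). As $r\ge r_F$, we have $\ln(2m+1)\le C\ln(e+n^2\rho)$. The first bound in (13) gives
$$\ln|J_s|\le\frac{Cs^2\ln(e+n^2\rho)}{n^2\rho\,r^{2+1/\beta}}\le\frac{Cs^2}A.$$

*Lipschitz densities.* Here we let the resolution depend on $s$, taking $m=\lceil16Lt/r^2\rceil$. Put $g=\pi_j-\pi_{j'}$ and $v=g-P_mg$. Then $\|v\|_\infty\le L/m$, and the decomposition of $g$ gives
$$\|v\|^2=\int gv\le\frac{2tL}m+\frac r4\|v\|\le\frac{r^2}8+\frac r4\|v\|.$$
Hence $\|v\|\le r/2$, which proves (12). Since $P_1g=0$, this forces $m\ge2$, so $m\le32Lt/r^2$. The second bound in (13) gives
$$\ln|J_s|\le\frac{32mt}r\le\frac{Cs^2}{n^2\rho\,r^3}\le\frac{Cs^2}A.$$
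This proves (11) for both classes.

**Amplification.** For an arbitrary separation $r$, put $N=\lfloor r/(2Ar_P)\rfloor\le n$. If $N\ge1$, form $N$ disjoint subsamples of size $\lfloor n/N\rfloor$. Passing to this sample size multiplies $r_P$ by at most $2N$, so the test has error at most $1/4$ on each subsample.

Returning the most frequent answer is $\rho$-zCDP, because each observation is used at most once. By Hoeffding's inequality, the error is at most $e^{-N/8}\le2e^{-cr/r_P}$. This bound is trivial when $N=0$.

**Hard packings.** The densities (6), restricted to the code of Fact 3, form a $cN^{-\beta}$-packing with $\ln M\ge cN$. Each has KL divergence at most $\|\pi_\omega-1\|^2\le N^{-2\beta}$ from the uniform density. With $N=\lceil Cn^{1/(2\beta+1)}\rceil$, Fano's inequality gives error at least $1/2$ at separation $cr_S$.

For the private term, suppose that every density in a packing is within total variation $t$ of the uniform one. Maximal coupling, joint convexity of KL and Fact 1 bound the divergence between the corresponding output laws by
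$$\rho(n^2t^2+nt)\le2\rho n^2t^2+1.$$
The error is therefore at least $1/2$ whenever $4\rho n^2t^2+4\le\ln M$.

For Lipschitz densities, use the same code, with $t=1/N$ and $N=\lceil C(n^2\rho)^{1/3}\rceil$. This is essentially the Fano argument of Lalanne et al. (2023a), and it gives separation $cr_F$.

For Sobolev densities, use the $N$ densities
$$x\mapsto1+N^{1/2-\beta}\psi(Nx-j+1),\qquad1\le j\le N.$$
They belong to $\Theta$, have separation $\sqrt2\,\|\psi\|N^{-\beta}$, and allow $t=N^{-\beta-1/2}$. For large $n^2\rho$, the condition above holds with
$$N=\Big\lceil C\Big(\frac{n^2\rho}{\ln(n^2\rho)}\Big)^{\frac1{2\beta+1}}\Big\rceil.$$
This gives the private term of $r_P$. The last assertion of Theorem 3 follows from the first two. ∎
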